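\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\snr}{\operatorname{snr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
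\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\title{The Covariance Bottleneck Is Unavoidable in\\ Federated Differentially Private Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning with differential privacy (DP) and secure aggregation, the server typically observes only sums of per-record contributions perturbed by Gaussian noise. We ask whether such protocols can match a trusted curator on ill-conditioned problems, and show that they cannot. For linear regression with Gaussian features in dimension $p$ and condition number $p^{2+o(1)}$, every protocol of this kind with Gaussian DP budget $\mu$ needs $\wt\Omega(p^{3/2}/\mu)$ records to improve on the zero predictor. This holds for any number of rounds, any amount of communication and any reuse of the data. At a constant privacy level, a trusted curator needs only $\wt O(p)$ records. Preconditioning with a DP covariance estimate attains our bound, and is therefore optimal up to logarithmic factors. The lower bound also holds for logistic regression, halfspace learning and covariance-aware mean estimation. At a quasi-polynomial condition number it extends to DP-SGD with hidden subsampling and an arbitrary adaptive optimizer.
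\end{abstract}

\section{Introduction}

Differentially private (DP) gradient descent adds the same amount of noise in every direction. When the features are ill-conditioned, this noise drowns the signal in the directions of small variance. The standard remedy is to estimate the feature covariance privately and use it as a preconditioner~\citep{mehta2023}. In dimension $p$, a spectral approximation of the covariance costs about $p^{3/2}$ records~\citep{kamath2019,kamath2022,narayanan2024}, although the model has only $p$ parameters. This is known as the \emph{covariance estimation bottleneck}~\citep{brown2021}.

A trusted curator can bypass the bottleneck and solve Gaussian linear regression with $\wt O(p)$ records, whatever the condition number~\citep{liu2022,brown2024issp}. Federated algorithms have a smaller toolbox. \citet{koskela2026} build a low-rank preconditioner under the requirement that each stage is a sum of local contributions with added Gaussian noise, which is what secure aggregation supports directly. Their analysis recovers the privacy--utility bound of DP gradient descent in fewer rounds. They also point out that the more refined central mechanisms do not split into such sums. This leaves open whether some better protocol made of noisy sums can match the curator.

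We prove that none can. The bottleneck applies to every algorithm that accesses its data through Gaussian mechanisms on sums, including those that never estimate a covariance.

\para{Related Work on DP estimation with unknown covariance.}
Recursive private preconditioning~\citep{kamath2019,biswas2020} uses noisy sums, needs $\wt O(p^{3/2})$ records and depends only logarithmically on the condition number. Gradient methods~\citep{varshney2022,liu2023} also use noisy sums. They are linear in $p$ but polynomial in the condition number, and \citet{brown2024gd} name the removal of this dependence as an open problem. The methods that avoid both costs use the exponential mechanism~\citep{brown2021,liu2022} or shape their noise by an empirical covariance that is never released~\citep{brown2023,kuditipudi2023,brown2024issp}. For private linear feasibility with logarithmic dependence on the margin, rescaling methods have reached the dimension exponents $2$~\citep{ene2025} and $3/2$~\citep{chu2026}.

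\para{Related Work on lower bounds.}
The $p^{3/2}$ bounds of \citet{kamath2022} and \citet{narayanan2024} concern releasing the covariance. They hold for all DP algorithms, so they have no analogue for regression, where $\wt O(p)$ records suffice. \citet{cheu2021} separate the pan-private and one-round shuffle models from the central model using parity learning and selection. \citet{dagan2020} prove lower bounds for linear models under non-interactive local DP. Neither result covers a server that queries the same records over many rounds with noise far below the sampling error. To our knowledge, no lower bound superlinear in $p$ was known for Gaussian regression in that setting.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{A tight lower bound for noisy sums.} Every protocol built from noisy sums needs $\wt\Omega(p^{3/2}/\mu)$ records to obtain any nontrivial accuracy in linear regression, logistic regression or Mahalanobis mean estimation (Theorem~\ref{thm:main} and Corollary~\ref{cor:tasks}). Recursive preconditioning matches this (Proposition~\ref{prop:upper}). For linear regression, noisy sums thus cost a factor $\wt\Theta(\sqrt p)$ in sample size relative to central DP.

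\item \textbf{Subsampled optimizers.} The exponent $3/2$ persists when privacy is amplified by hidden Poisson subsampling (Theorem~\ref{thm:sampled}). This covers DP-SGD with any momentum, clipping rule or preconditioner computed from earlier noisy sums, whether it is run centrally or in a federation.

\item \textbf{A Fourier method for adaptive data reuse.} We attach to the transcript a probability measure on frequencies that controls the influence of each record. Privacy forces the useful frequencies to lie near a low-dimensional subspace. Outside that subspace the protocol is almost insensitive to the regression parameter (Section~\ref{sec:fourier}).
\end{itemize}

\section{The Problem}
\label{sec:problem}

\para{Data.}
The clients hold $n$ i.i.d.\ records $z_i=(\bx_i,y_i)\in\R^p\times\R$ with law $P_\vartheta$, $\vartheta=(\beta,\Sig)$, given by
\begin{equation}\label{eq:model}
y\sim\nu,\qquad \bx=y\beta+\Sig^{1/2}\xi,\qquad \xi\sim\mathcal N(0,\bI_p)\ \text{independent of } y .
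\end{equation}
The parameters are unknown, with $\kappa^{-1}\bI\preceq\Sig\preceq\bI$. The label law $\nu$ is one of the following three.
\begin{itemize}
\item $\nu=\mathcal N(0,1)$ gives linear regression with Gaussian features and Gaussian noise.
\item $\nu$ uniform on $\{\pm1\}$ gives a well-specified logistic model with parameter $2\Sig^{-1}\beta$.
\item $\nu$ a point mass at $1$ gives Gaussian mean estimation.
\end{itemize}
Write $\norm{\theta}_{\mathbf M}^2=\theta^\top\mathbf M\theta$. We measure a linear predictor $\theta$ by its signal-to-noise ratio
\[
\snr(\theta)=\frac{|\theta^\top\beta|}{\norm{\theta}_{\Sig}},\qquad \snr(0)=0 .
\]
The largest possible value is $\norm{\beta}_{\Sig^{-1}}$.

\para{Protocols.}
We normalize the noise to have unit variance.

\begin{defn}\label{def:protocol}
A \emph{sum protocol with budget $\mu$} runs for finitely many rounds $t=1,\dots,T$. In round $t$ the server chooses measurable maps $\phi_{t,1},\dots,\phi_{t,n}$ from records to a common Euclidean space, as functions of the earlier answers. It receives
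\[
\bY_t=\sum\nolimits_{i=1}^n\phi_{t,i}(z_i)+\mathbf Z_t ,
\]
where $\mathbf Z_t\sim\mathcal N(0,\bI)$ is fresh noise. We require $\sum_t\norm{\phi_{t,i}(z)}^2\le\mu^2$ for every $i$, every $z$ and every transcript $\bY=(\bY_1,\dots,\bY_T)$.

In a \emph{sampled sum protocol with budget $\mu$}, each term $\phi_{t,i}(z_i)$ is included independently with a public probability $q_t$, and the inclusions are hidden from the server. We then require $\norm{\phi_{t,i}(z)}\le1$ and $\sum_t q_t^2\norm{\phi_{t,i}(z)}^2\le\mu^2$.
\end{defn}

\begin{remark}[Scope of the model]
An adaptive composition of Gaussian mechanisms on sums, with add/remove sensitivities $\Delta_t$ and noise scales $\sigma_t$, is a sum protocol with budget $(\sum_t\Delta_t^2/\sigma_t^2)^{1/2}$. This is its Gaussian DP parameter~\citep{dong2022}. The model therefore contains the whole pipeline of \citet{koskela2026}. It also allows public mini-batches, noise with a public covariance, and per-record privacy accounting. DP-SGD with sampling rate $q$ and noise multiplier $\sigma_g\ge1$ is a sampled sum protocol with budget $q\sqrt T/\sigma_g$, the quantity bounded by the moments accountant~\citep{abadi2016}.
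\end{remark}

Throughout, $c$ and $C$ are positive absolute constants, and $p$ exceeds a sufficiently large absolute constant. In the lower bounds we assume $1/p\le\mu\le1$. These bounds hold on average over a prior and uniformly over protocols, so we may fix the random coins of the server and of the estimator.

\section{Preliminaries: The Influence of One Record}
\label{sec:prelim}

We treat a sum protocol as a sampled one with $q_t=1$. Fix $\vartheta$ and $i$. Let $\Q_i$ be the law of the run in which record $i$ contributes nothing, and let $\bW_t$ be the total contribution of the other records in round $t$. If record $i$ takes part and has value $z$, then the joint law of the transcript, the other records and their inclusions has density
\begin{equation}\label{eq:g}
g_i(z)=\prod_{t=1}^T\Bigl(1-q_t+q_t\exp\bigl(\ip{\bY_t-\bW_t}{\phi_{t,i}(z)}-\tfrac12\norm{\phi_{t,i}(z)}^2\bigr)\Bigr)
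\end{equation}
with respect to $\Q_i$.

Fix finitely many directions in parameter space. Let $\bs(z)$ be the score of one record in these directions, that is, the gradient of its log-density. Let $\bS$ be the score of the transcript. We write $P_\vartheta(h)=\int h\,dP_\vartheta$. The next lemma is a form of the score attack~\citep{cai2023}.

\begin{lem}\label{lem:score}
Consider a sampled sum protocol with budget $\mu\le1$.
\begin{enumerate}
\item[(i)] For every bounded matrix-valued function $\mathbf A$ of $(\bY,\vartheta)$,
\[
\E_\vartheta\norm{\mathbf A\bS}\le\sum\nolimits_i\E_{\Q_i}\norm{\mathbf A\,P_\vartheta(\bs\,(g_i-1))} .
\]
\item[(ii)] If $P_\vartheta(\bs\bs^\top)\preceq K\bI$, then $\norm{P_\vartheta(\bs h)}\le\sqrt K\norm{h}_{L^2(P_\vartheta)}$ for every $h$, and $\E_\vartheta\norm{\bS}\le C\sqrt K\,n\mu$.
\end{enumerate}
\end{lem}

\section{Lower Bounds for Noisy Sums}
\label{sec:lower}

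\subsection{The Hard Instance}

Let $L$ be an integer with $\log_2p\le L\le100\log_2^2p$, and set
\begin{equation}\label{eq:params}
\kappa=2^L,\qquad m=\lfloor p/L^5\rfloor,\qquad r=\lfloor p/L^8\rfloor,\qquad H=p/L^3 .
\end{equation}
Draw $\bO$ from the Haar measure on $SO(p)$. Split its columns into block $0$, of size $p-mL$, and blocks $1,\dots,L$, of size $m$ each. Let $\bP_\ell$ be the orthogonal projector onto the span of block $\ell$. For a signal strength $1\le R\le\log_2p$, put
\begin{equation}\label{eq:prior}
\Sig=\sum_{\ell=0}^L2^{-\ell}\bP_\ell,\qquad
\beta\sim\mathcal N(0,\sigma^2\bI),\qquad
\sigma^2=\frac{R^2}{\tr\Sig^{-1}}\le\frac{L^2}{\kappa m},
\end{equation}
with $\beta$ independent of $\bO$. From now on $\vartheta=(\beta,\bO)$.

The variable $\norm{\beta}_{\Sig^{-1}}^2$ has mean $R^2$ and variance at most $2R^4/m$. The best predictor therefore has $\snr=R+o(1)$ with high probability. Also $\norm\beta=o(1)$ with high probability, so the second moment matrix $\Sig+\beta\beta^\top$ of the features has condition number at most $2\kappa$.

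\subsection{Main Results}

\begin{thm}\label{thm:main}
Draw the parameters from~\eqref{eq:prior} with $p\le\kappa\le p^3$, and let $1/p\le\mu\le1$. Suppose that
\[
n\mu\le L^{-14}\min\bigl\{p^{3/2},\ \sqrt{\kappa p}\;e^{-5\sqrt{\ln p}}\bigr\}.
\]
Then for every sum protocol with budget $\mu$ and every estimator $\wh\theta=\wh\theta(\bY,\bO)$,
\begin{equation}\label{eq:main}
\E\min\{1,\snr(\wh\theta)^2\}\le C/L .
\end{equation}
\end{thm}

The minimum equals $p^{3/2}$ once $\kappa\ge p^2e^{10\sqrt{\ln p}}=p^{2+o(1)}$. The theorem places no limit on the number of rounds, the message sizes or the computation. The estimator may even be told $\Sig$ after the protocol has ended.

\begin{thm}\label{thm:sampled}
Draw the parameters from~\eqref{eq:prior} with $L=\lceil50\log_2^2p\rceil$. Let $1/p\le\mu\le1$ and $n\mu\le p^{3/2}/L^{14}$. Then~\eqref{eq:main} holds for every sampled sum protocol with budget $\mu$ and at most $p^{10}$ rounds.
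\end{thm}

In terms of the usual losses, the protocol does no better than a trivial guess. Below, $\Phi$ is the standard normal distribution function.

\begin{cor}\label{cor:tasks}
In the setting of either theorem, fix $R$. For every estimator, each of the following holds with probability $1-o(1)$ as $p\to\infty$.
\begin{enumerate}
\item[(i)] \emph{Linear regression.} The squared prediction risk of $\wh\theta$ is at least $1-o(1)$. The zero predictor has risk $1$, and the optimal risk is $1/(1+R^2)+o(1)$.
\item[(ii)] \emph{Logistic regression.} The classification error of $\wh\theta$ is at least $1/2-o(1)$. The optimal error is $\Phi(-R)+o(1)$.
\item[(iii)] \emph{Mean estimation.} The Mahalanobis error satisfies $\norm{\wh\beta-\beta}_{\Sig^{-1}}\ge R-o(1)$.
\end{enumerate}
For \emph{halfspace learning}, take $y=\pm1$, $R=\log_2p$, $p^2e^{10\sqrt{\ln p}}\le\kappa\le p^3$ and $n=\lfloor p^{3/2}/(\mu L^{14})\rfloor$. With probability $1-o(1)$, the constraints $y_i\bx_i^\top\theta>0$ are feasible with margin at least $p^{-3}$, while the output of any given sum protocol with budget $\mu$ violates at least $n/3$ of them.
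\end{cor}

For constant $\varepsilon$ and $\delta=1/\mathrm{poly}(p)$, central $(\varepsilon,\delta)$-DP algorithms solve (i) and (iii) to any constant accuracy with $\wt O(p)$ records in polynomial time~\citep{brown2024issp,brown2023,kuditipudi2023}. Splitting the coordinates among clients shows that a polynomial price also appears at small condition numbers.

\begin{cor}\label{cor:small}
Fix $\mu\in(0,1]$ and let $\kappa\to\infty$ through powers of two. There is $k=\kappa^{1/2-o(1)}$ such that the following holds for every multiple $p$ of $k$. There is a random regression problem in which each of $p/k$ clients holds equally many Gaussian records on its own $k$ coordinates. The pooled feature covariance has condition number at most $2\kappa$, and the expected optimal risk is $1/2+o(1)$. Any sum protocol with budget $\mu$ and expected risk at most $0.99$ needs $n\mu\ge p\,\kappa^{1/4-o(1)}$.
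\end{cor}

\section{Optimality of Covariance Preconditioning}
\label{sec:upper}

The matching upper bound is the recursive preconditioning of \citet{kamath2019} and \citet{biswas2020}. We restate it to confirm that it fits Definition~\ref{def:protocol}. Let $\bC=P_\vartheta(zz^\top)$.

\begin{prop}\label{prop:upper}
Let $\kappa^{-1}\bI\preceq\Sig\preceq\bI$, $\norm\beta\le1$, $\alpha\in(0,1)$ and $T=\lceil\log_2(9\kappa)\rceil+1$. Suppose that
\[
n\ge \frac{Cp}{\alpha^2}+\frac{C(p+\ln n)\sqrt{T(p+\ln T)}}{\alpha\mu}.
\]
Then a $T$-round sum protocol with budget $\mu$ outputs $\wh\bC$ such that $(1-\alpha)\bC\preceq\wh\bC\preceq(1+\alpha)\bC$ with probability at least $0.9$.
\end{prop}

Least squares with $\wh\bC$ in place of $\bC$ has risk at most $\frac{1+\alpha}{1-\alpha}$ times the optimum. Hence, at a small constant accuracy and for $p^{2+o(1)}\le\kappa\le\mathrm{poly}(p)$, the sample complexity of Gaussian linear regression by sum protocols is $\wt\Theta(p^{3/2}/\mu)$.

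\section{Fourier Analysis of the Transcript}
\label{sec:fourier}

A bounded query detects a small shift of $\bx$ only if it oscillates quickly. A frequency $\omega$ survives averaging over $\mathcal N(0,\Sig)$ only if $\omega^\top\Sig\omega$ is not too large. An informative query thus contains long vectors $\omega$ that point into the low-variance eigenspaces. The queries are determined by the private transcript, so these vectors cannot cover many directions. Fourier coefficients were used to analyze statistical queries by \citet{blum1994}, and our dimension bound is similar in spirit to the lemma of \citet{chang2002}.

Data reuse obstructs this plan. By Lemma~\ref{lem:score}, the effective query is $g_i$. It depends on the other records, which carry a great deal of information about $\Sig$. We therefore first approximate $g_i$ within a linear space of functions determined by the transcript alone. This is where the proof uses the fact that the server sees sums.

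\begin{lem}[Surrogates]\label{lem:surrogate}
Let $M=e^{5\sqrt{\ln p}}$ in the setting of Theorem~\ref{thm:main}, and $M=p^{22\lceil\log_2p\rceil}$ in that of Theorem~\ref{thm:sampled}. For each $i$ there is a function $f_i(z)=\ip{w_i}{\Psi_i(z)}$, where the vector-valued map $\Psi_i$ is determined by $\bY$ and the vector $w_i$ is determined by $(\bW_t)_t$, with $\norm{w_i}\le1$. For all $\vartheta$ and $z$,
\begin{align*}
&\text{(a)}\quad \E_{\Q_i}\bigl(g_i(z)-1-f_i(z)\bigr)^2\le C\mu^2/p,\\
&\text{(b)}\quad \E_{\Q_i}\norm{\Psi_i(z)}^2\le e^{H},\\
&\text{(c)}\quad \E_{\Q_i}\bigl[f_i(z)^2\,\mathbf 1\{|f_i(z)|>\mu M\}\bigr]\le e^{-2H}.
\end{align*}
\end{lem}

With these values of $M$, both theorems assume
\begin{equation}\label{eq:assume}
n\mu\le L^{-14}\min\bigl\{p^{3/2},\ \sqrt{\kappa p}/M\bigr\}.
\end{equation}

The bound in (b) is exponentially large. We can afford this because the next lemma controls all but an exponentially small fraction of the frequencies. Put
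\[
\cK=\{\omega\in\R^p:\omega^\top\Sig\omega\le p\},\qquad \Theta=\sqrt{12pL}.
\]

\begin{lem}[Useful frequencies cover few directions]\label{lem:few}
Assume~\eqref{eq:assume}, and let $\rho$ be any probability measure on $\R^p$ determined by $\bY$. There are an event $\cA$ and a subspace $\cE_0$ of dimension at most $r$, both determined by $(\bY,\bO)$, such that $\mathbb P(\cA^c)\le C/L$ and, on $\cA$,
\begin{equation}\label{eq:few}
\rho\{\omega\in\cK:\dist(\omega,\cE_0)>2\Theta\}\le e^{-3H}.
\end{equation}
\end{lem}

This lemma is the reason for the graded spectrum in~\eqref{eq:prior}. Adjacent eigenvalues differ only by a factor of two, so a private transcript can barely tell adjacent eigenspaces apart. The proof chains $L$ such comparisons.

We apply the lemma to the Fourier spectrum of the maps $\Psi_i$. Bernstein's inequality for band-limited functions then bounds the score $\bS_\beta$ of the transcript with respect to $\beta$.

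\begin{lem}[The score is small outside a subspace]\label{lem:flat}
In the setting of either theorem, there are an event $\cA$ and a subspace $\cE$ of dimension at most $r$, both determined by $(\bY,\bO)$, with $\mathbb P(\cA^c)\le C/L$. For every $\vartheta$ with $\norm\beta\le1/2$, the projector $\bP_\cE^\perp$ onto $\cE^\perp$ satisfies
\[
\E_\vartheta\bigl[\mathbf 1_\cA\norm{\bP_\cE^\perp\bS_\beta}\bigr]\le Cn\mu\bigl(M\Theta+\sqrt{\kappa/p}\bigr).
\]
\end{lem}

Without the projection, Lemma~\ref{lem:score} gives only $Cn\mu\sqrt\kappa$. For large $\kappa$ the projection gains a factor of about $\sqrt p$, which is the gap between sum protocols and the trusted curator. A Gaussian integration by parts in $\beta$ turns this gain into the two theorems (Appendix~\ref{app:main}).

\section{Conclusions}

We determined, up to logarithmic factors, the sample complexity of ill-conditioned Gaussian regression for protocols built from Gaussian mechanisms on sums. It equals the cost of privately estimating a preconditioner, and it exceeds the central sample complexity by a factor of about $\sqrt p$. Savings from low-rank preconditioning must therefore rely on additional structure in the spectrum.

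The results have three limitations. They are asymptotic, and the logarithmic factors are large. They do not determine the exact dependence on $\kappa$ below $p^2$, and the sampled version uses a quasi-polynomial $\kappa$. Finally, they do not apply to data-dependent noise, to clients that process many records jointly and nonlinearly, or to general multiparty computation. A federated method that matches central DP has to leave Definition~\ref{def:protocol} in some such way.

\appendix

\section{Auxiliary Results}

\para{Approximation theory.} We use three classical facts~\citep[see, e.g.,][]{devore1993}.
\begin{enumerate}
\item[(F1)] (Jackson.) For $d\ge4$, a $C^3$ function $\chi_0$ on $[-A,A]$ is uniformly within $C(A/d)^3\sup|\chi_0'''|$ of a polynomial of degree at most $d$.
\item[(F2)] (Chebyshev.) Let $A\ge1$. A polynomial of degree $d$ bounded by $M$ on $[-A,A]$ is bounded by $M(2|u|/A)^d$ at every $u$ outside this interval. Its coefficients are at most $C^dM$ in absolute value.
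\item[(F3)] (Bernstein.) If $k(t)=\int e^{itu}\,d\lambda(u)$ for a finite complex measure $\lambda$ on $[-A,A]$, then $\sup|k'|\le A\sup|k|$.
\end{enumerate}

\para{The rotation group.} For $N\ge3$, equip $SO(N)$ with the Frobenius metric and the Haar probability measure. Its Ricci curvature is at least $cN$. Every $1$-Lipschitz function $X$ on it satisfies
\begin{equation}\label{eq:conc}
\mathbb P(X\ge\E X+u)\le e^{-cNu^2}
\end{equation}
\citep[Section~4.4 and Appendix~F]{agz2010}. The curvature bound implies that the heat semigroup $e^{t\Delta}$ contracts Lipschitz constants by the factor $e^{-cNt}$~\citep[Section~3.2]{bgl2014}. For Lipschitz $F$ and smooth $h$ this gives
\begin{equation}\label{eq:cov}
\Bigl|\int\Bigl(F-\int F\Bigr)h\Bigr|
=\Bigl|\int_0^\infty\!\!\int\ip{\nabla e^{t\Delta}F}{\nabla h}\,dt\Bigr|
\le\frac{C\operatorname{Lip}(F)}{N}\int\norm{\nabla h}.
\end{equation}

\section{Proof of Lemma~\ref{lem:score}}
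\label{app:score}

\begin{proof}
(i) The density of $\bY$ given the records is bounded and does not depend on $\vartheta$. Differentiating under the integral gives $\bS=\sum_i\E_\vartheta[\bs(z_i)\mid\bY]$. In the $i$th term, condition also on the other records and their inclusions. By Jensen's inequality this can only increase the expected norm after multiplication by $\mathbf A$.

By Bayes' rule, the finer conditional expectation equals $P_\vartheta(\bs g_i)/P_\vartheta(g_i)$. The conditioning variables have density $P_\vartheta(g_i)$ with respect to $\Q_i$, so the denominator cancels when we change measure. Since $P_\vartheta(\bs)=0$, claim (i) follows.

(ii) The first bound is the Cauchy--Schwarz inequality applied to $\ip{v}{\bs}h$ for unit vectors $v$. For the second, fix $i$ and $z$ and set
\[
a_t=\ip{\bY_t-\bW_t}{\phi_{t,i}(z)},\qquad v_t=\norm{\phi_{t,i}(z)}^2\le1,\qquad
g(\zeta)=\prod\nolimits_t\bigl(1-q_t+q_te^{\zeta a_t-\zeta^2v_t/2}\bigr)
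\]
for $\zeta\in\mathbb C$. Thus $g(1)=g_i(z)$.

Under $\Q_i$, conditionally on the past, $a_t\sim\mathcal N(0,v_t)$. The $t$th factor therefore has conditional mean $1$. For $|\zeta|\le2$, its conditional second absolute moment is
\[
1+q_t^2\bigl(e^{|\zeta|^2v_t}-1\bigr)\le\exp(e^4q_t^2v_t).
\]
Hence $\E g(\zeta)=1$, and $|g(\zeta)|^2\exp(-e^4\sum_tq_t^2v_t)$ has mean at most $1$. The budget constraint gives
\begin{equation}\label{eq:second}
\E_{\Q_i}|g(\zeta)-1|^2\le\exp(e^4\mu^2)-1\le C\mu^2\qquad(|\zeta|\le2).
\end{equation}
Now apply (i) with $\mathbf A=\bI$, and the first bound with $h=g_i-1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:surrogate}}

We drop the index $i$, and all expectations are under $\Q_i$. Note that $n\le p^{5/2}$, because $\mu\ge1/p$. Also $p^{0.9}\le H=o(p)$.

\subsection{Sum Protocols}

\begin{proof}
Let $\phi(z)$ and $\bW$ be the concatenations over all rounds. Then $\norm{\phi(z)}\le\mu$ and $\norm\bW\le n\mu$. By~\eqref{eq:g}, $g(z)=e^{\mu a}$ with
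\[
a=\mu^{-1}\bigl(\ip{\bY-\bW}{\phi(z)}-\tfrac12\norm{\phi(z)}^2\bigr).
\]
For real $\zeta$, the identity $\E g(\zeta)=1$ from Appendix~\ref{app:score} gives $\E e^{\zeta\ip{\bY-\bW}{\phi(z)}}\le e^{\zeta^2\mu^2/2}$. Therefore
\begin{equation}\label{eq:tail}
\Q_i(|a|>u+\tfrac12)\le2e^{-u^2/2}.
\end{equation}

Put $u_0=4\sqrt{\ln p}$. Let $\chi_0(u)$ be $(e^{\mu u}-1)/\mu$ times a smooth cutoff that equals $1$ for $|u|\le u_0$ and $0$ for $|u|\ge u_0+1$. The function $\chi_0$ and its first three derivatives are bounded by $Ce^{u_0}$.

Apply (F1) on $[-\sqrt p,\sqrt p]$ with $d=\lceil p^{3/4}\rceil$. This gives a polynomial $\chi(u)=\sum_{k\le d}c_ku^k$ within $Ce^{u_0}p^{-3/4}\le p^{-1/2}$ of $\chi_0$ on that interval. In particular, $|\chi|\le M$ there. Define $f(z)=\mu\chi(a)$.

\emph{Properties (c) and (a).} For $|u|>\sqrt p$, (F2) gives $|\chi(u)|\le Me^{2d|u|/\sqrt p}$. With~\eqref{eq:tail} and the Cauchy--Schwarz inequality,
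\[
\E\bigl[\chi(a)^2\,\mathbf 1\{|a|>\sqrt p\}\bigr]\le e^{-p/5}.
\]
This proves (c). Since $|e^{\mu u}-1|/\mu\le e^{|u|}$, we also have
\[
\mu^{-2}\E(g-1-f)^2\le C\bigl(p^{-1}+\E[e^{2|a|}\mathbf 1\{|a|>u_0\}]+e^{-p/5}\bigr)\le C/p,
\]
where the last step uses~\eqref{eq:tail}. This proves (a).

\emph{Property (b).} We have $a=\ip{\mathbf v}{\psi(z)}$ with
\[
\mathbf v=\tfrac1{\sqrt2}\bigl(1,\,-\bW/n\bigr),\qquad
\psi(z)=\tfrac{\sqrt2}{\mu}\bigl(\ip{\bY}{\phi(z)}-\tfrac12\norm{\phi(z)}^2,\ n\phi(z)\bigr).
\]
The map $\psi$ is determined by $\bY$. Moreover $\norm{\mathbf v}\le1$ and $\norm{\psi(z)}\le3(|a|+n)$. Take
\[
w=(d+1)^{-1/2}\bigoplus_{k\le d}\mathbf v^{\otimes k},\qquad
\Psi(z)=\mu\sqrt{d+1}\bigoplus_{k\le d}c_k\,\psi(z)^{\otimes k}.
\]
By (F2) and~\eqref{eq:tail}, $\E\norm{\Psi(z)}^2\le M^2(Cnd)^{2d+2}=\exp(O(p^{3/4}\ln p))\le e^H$.
\end{proof}

\subsection{Sampled Sum Protocols}

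\begin{proof}
Expand the entire function of Appendix~\ref{app:score} as $g(\zeta)=1+\sum_{k\ge1}\zeta^kg^{(k)}$. Parseval's identity on the circle $|\zeta|=2$ and~\eqref{eq:second} give $\sum_k4^k\E(g^{(k)})^2\le C\mu^2$. Let $d=\lceil\log_2p\rceil$ and $f=\sum_{k=1}^dg^{(k)}$. By the Cauchy--Schwarz inequality, $\E(g(1)-1-f)^2\le C\mu^24^{-d}$. This proves (a).

Each $g^{(k)}$ is a polynomial of degree at most $k$ in $a_1,\dots,a_T$, whose coefficients are determined by $\bY$ and $z$. Write $f=\sum_Jc_J(z)\prod_{t\in J}a_t$, where $J$ ranges over the $D\le(T+1)^d$ multisets of rounds of size at most $d$.

Replace every coefficient of $g(\zeta)$ by its absolute value and every $a_t$ by a number $A\ge1$. The resulting power series is majorized by $\exp(T(\zeta A+\zeta^2/2))$. Evaluating the majorant at $\zeta=1/(TA)$ shows that its $k$th coefficient is at most $e^2(TA)^k$. Therefore
\begin{equation}\label{eq:major}
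\sum\nolimits_J|c_J(z)|A^{|J|}\le e^2d\,(TA)^d\qquad(A\ge1).
\end{equation}

Let $A_0=1+\max_t|a_t|$, so that $\Q_i(A_0>1+u)\le2Te^{-u^2/2}$. If $A_0\le p$, then~\eqref{eq:major} gives $|f|\le e^2d\,p^{11d}\le\mu M$. The same inequality and the tail bound give $\E[f^2\mathbf 1\{A_0>p\}]\le e^{-p}$. This proves (c).

For (b), write $a_t=\ip{\mathbf v_t}{\psi_t(z)}$ with
\[
\mathbf v_t=\tfrac1{\sqrt2}(1,-\bW_t/n),\qquad
\psi_t(z)=\sqrt2\bigl(\ip{\bY_t}{\phi_t(z)},\,n\phi_t(z)\bigr).
\]
Then $\norm{\mathbf v_t}\le1$ and $\norm{\psi_t(z)}\le3(A_0+n)$. Take
\[
w=D^{-1/2}\bigoplus_J\bigotimes_{t\in J}\mathbf v_t,\qquad
\Psi(z)=D^{1/2}\bigoplus_Jc_J(z)\bigotimes_{t\in J}\psi_t(z).
\]
By~\eqref{eq:major} with $A=3(A_0+n)$, we get $\E\norm{\Psi(z)}^2\le\exp(O(\ln^2p))\le e^H$.
\end{proof}

\section{Proof of Lemma~\ref{lem:few}}

\begin{proof}
Fix a countable dense family of subspaces of dimension at most $r$. Let $\cA$ be the event that some member satisfies~\eqref{eq:few}. On $\cA$, let $\cE_0$ be the first such member, and otherwise let $\cE_0=\{0\}$. Since $\cK$ is bounded, on $\cA^c$ every subspace $\mathcal F$ of dimension at most $r$ satisfies
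\begin{equation}\label{eq:fail}
\rho\{\omega\in\cK:\dist(\omega,\mathcal F)>\Theta\}>e^{-3H}.
\end{equation}

For a tuple $\Omega=(\omega_1,\dots,\omega_r)$, define
\[
\mathbf A_\Omega=\bI+\Theta^{-2}\sum\nolimits_j\omega_j\omega_j^\top,\qquad \bPi_\Omega=\bI-\mathbf A_\Omega^{-1}.
\]
Then $0\preceq\bPi_\Omega\preceq\bI$, and $\bPi_\Omega$ has rank at most $r$. Let $\lambda=c_0p$ for a small absolute constant $c_0$. For a projector $\bP$, put
\[
F_\bY(\bP)=\frac1\lambda\ln\int\exp\bigl(\lambda\tr(\bPi_\Omega\bP)\bigr)\,d\rho^{\otimes r}(\Omega).
\]
This function is determined by $\bY$. It is nonnegative, and it is $\sqrt r$-Lipschitz in the Frobenius norm.

\emph{Step 1: on $\cA^c$, some $F_\bY(\bP_\ell)$ is large.}
Call $\Omega$ \emph{spread} if each $\omega_j$ lies in $\cK$ and has distance more than $\Theta$ from the span of its predecessors. By~\eqref{eq:fail} and Fubini's theorem, spread tuples have $\rho^{\otimes r}$-measure at least $e^{-3Hr}$.

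In a spread tuple, each added vector at least doubles the determinant, so $\det\mathbf A_\Omega\ge2^r$. Since $\norm{\omega_j}^2\le\kappa p$ and $r\le\kappa$, the eigenvalues $u$ of $\mathbf A_\Omega-\bI$ are at most $\kappa^2$. The inequality $\ln(1+u)\le\frac u{1+u}(1+\ln(1+u))$ then gives
\[
\tr\bPi_\Omega\ge\frac{r\ln2}{1+\ln(1+\kappa^2)}\ge\frac r{3L}.
\]
On the other hand, $\norm{\bP_0\omega_j}^2\le\omega_j^\top\Sig\omega_j\le p$ and $\bPi_\Omega\preceq\mathbf A_\Omega-\bI$, so
\[
\tr(\bPi_\Omega\bP_0)\le rp/\Theta^2=r/(12L).
\]
Hence $\tr(\bPi_\Omega\bP_\ell)\ge r/(4L^2)$ for some $\ell\ge1$. One value of $\ell$ works for a set of tuples of measure at least $e^{-3Hr}/L$. As $H=p/L^3$, we obtain on $\cA^c$
\begin{equation}\label{eq:large}
\sum_{\ell=1}^LF_\bY(\bP_\ell)\ge\frac r{4L^2}-\frac{3Hr+\ln L}{\lambda}\ge\frac r{8L^2}.
\end{equation}

\emph{Step 2: adjacent blocks look alike.}
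For $0\le\ell<L$, let $\mathcal G_\ell\subset SO(p)$ be the group of rotations of the coordinates in blocks $\ell$ and $\ell+1$. It is a copy of $SO(N)$ with $N\ge2m$. Write $\bO=\bO'\mathbf U$, where $\bO'$ and $\mathbf U$ are independent and Haar distributed on $SO(p)$ and $\mathcal G_\ell$, respectively. Let $\mathbf U'$ be an independent copy of $\mathbf U$, and let $\bP_j'$ be the block projectors of $\bO'\mathbf U'$.

Let $\xi'=\bO^\top\Sig^{-1/2}(\bx-y\beta)\sim\mathcal N(0,\bI)$. Consider the unit generator $(e_je_k^\top-e_ke_j^\top)/\sqrt2$ of $\mathcal G_\ell$. The score of one record in this direction is $0$ if $j$ and $k$ lie in the same block. Otherwise it is $\pm\frac12\xi_j'\xi_k'$, because the two eigenvalues have ratio $2$. These scores are orthogonal, so Lemma~\ref{lem:score}(ii) applies with $K=1$.

Now fix $(\bO',\beta)$ and a value of $\bY$. Apply~\eqref{eq:cov} on $\mathcal G_\ell$, with $h$ the likelihood of $\bY$ and with the $2\sqrt r$-Lipschitz function $\mathbf U\mapsto F_\bY(\bP_j)$. Integrating over $\bY$ turns $\norm{\nabla h}$ into the expected norm of the transcript score, which is at most $Cn\mu$. Thus
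\begin{equation}\label{eq:resample}
\bigl|\E F_\bY(\bP_j)-\E F_\bY(\bP_j')\bigr|\le C\sqrt r\,n\mu/m\qquad(j=\ell,\ell+1).
\end{equation}
For $\ell\ge1$, the projectors $\bP_\ell'$ and $\bP_{\ell+1}'$ have the same law given $(\bY,\bO')$. So $\E F_\bY(\bP_\ell)$ and $\E F_\bY(\bP_{\ell+1})$ differ by at most $C\sqrt r\,n\mu/m$.

\emph{Step 3: the first block.}
Take $\ell=0$ in Step 2. Given $(\bY,\bO')$, the range of $\bP_1'$ is a uniformly random $m$-dimensional subspace of a space of dimension $N\ge p/2$. For fixed $\Omega$, the variable $X=\tr(\bPi_\Omega\bP_1')^{1/2}$ is $1$-Lipschitz in $\mathbf U'$, and $\E X^2\le2rm/p$.

We have $X^2\le2(\E X)^2+2(X-\E X)_+^2$. If $c_0$ is small enough,~\eqref{eq:conc} therefore gives $\E e^{\lambda X^2}\le2e^{4\lambda rm/p}$. By Jensen's inequality, $\E F_\bY(\bP_1')\le5rm/p$.

Together with Step 2, this gives $\E F_\bY(\bP_\ell)\le5rm/p+CL\sqrt r\,n\mu/m$ for every $\ell\ge1$. Markov's inequality, \eqref{eq:large}, \eqref{eq:params} and~\eqref{eq:assume} now yield
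\[
\mathbb P(\cA^c)\le C\Bigl(\frac{L^3m}{p}+\frac{L^4n\mu}{m\sqrt r}\Bigr)\le\frac CL .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:flat}}

\begin{proof}
Let $\gamma$ and $\gamma_{\Sig}$ be the densities of $\mathcal N(0,\bI)$ and $\mathcal N(0,\Sig)$. A hat denotes the unitary Fourier transform in $\bx$.

\emph{Step 1: the frequency measure.}
Let $\rho_i$ be the measure with density
\[
\omega\mapsto\int\bigl\|\bigl(\Psi_i(\cdot,y)\sqrt\gamma\bigr)^{\wedge}(\omega)\bigr\|^2\,\nu(dy).
\]
By Plancherel's theorem and Lemma~\ref{lem:surrogate}(b), its total mass $N_i$ satisfies $\E_{\Q_i}N_i\le e^H$. In particular $N_i$ is almost surely finite, also under the true law of $\bY$, which is absolutely continuous with respect to its law under $\Q_i$.

Set $\rho=\frac1n\sum_i\rho_i/N_i$, reading $\rho_i/N_i$ as a point mass at $0$ when $N_i=0$. This measure is determined by $\bY$. Take $\cA$ and $\cE_0$ from Lemma~\ref{lem:few}, and let $\mathcal T=\{\omega:\dist(\omega,\cE_0)\le2\Theta\}$. On $\cA$,
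\begin{equation}\label{eq:badmass}
\rho_i(\cK\setminus\mathcal T)\le nN_ie^{-3H}.
\end{equation}
Put $\bJ=(\bI-\Sig/2)^{-1}$, so that $\bI\preceq\bJ\preceq2\bI$, and define $\cE=\bJ\cE_0$.

\emph{Step 2: a Fourier formula.}
Fix $i$ and write $f=f_i$. Define
\[
F_y=f(\cdot,y)\sqrt\gamma,\qquad
h_y(\bb)=\int f(\bx,y)\gamma_{\Sig}(\bx-\bb)\,d\bx,\qquad
G=\gamma_{\Sig}/\sqrt\gamma .
\]
Since $\norm{w_i}\le1$, the function $\int|\wh F_y|^2\nu(dy)$ is at most the density of $\rho_i$.

Completing the square gives $\gamma_{\Sig}(\bx-\bb)/\sqrt{\gamma(\bx)}=e^{\bb^\top\bJ\bb/4}G(\bx-\bJ\bb)$. Therefore
\begin{equation}\label{eq:fourier}
k_y(\bb):=e^{-\bb^\top\bJ\bb/4}h_y(\bb)
=\int F_y(\bx)G(\bx-\bJ\bb)\,d\bx
=\int\wh F_y(\omega)\wh G(\omega)e^{i\ip{\bJ\omega}{\bb}}\,d\omega .
\end{equation}
Here $\norm G_2^2=\det(\Sig(2\bI-\Sig))^{-1/2}\le e^{H/2}$, because $\ln\det\Sig^{-1}\le mL^2\le H$.

The probability density $|\wh G|^2/\norm G_2^2$ is proportional to $\exp(-\omega^\top\bJ\Sig\omega)$. Under it, $\omega^\top\Sig\omega\le\omega^\top\bJ\Sig\omega\sim\chi_p^2/2$. Since $\norm\omega^2\le\kappa\,\omega^\top\Sig\omega$, the chi-square tail bound gives
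\begin{equation}\label{eq:Gtail}
\int_{\cK^c}(1+2\norm\omega)^2|\wh G|^2\le C\kappa p\,e^{H/2-cp},\qquad
\int_{\cK}(1+2\norm\omega)^2|\wh G|^2\le C\kappa p\,e^{H/2}.
\end{equation}

\emph{Step 3: two error terms.}
Define
\[
\eta_y=\int_{\mathcal T^c}(1+2\norm\omega)\,|\wh F_y\wh G|,\qquad
\tau_y=\norm G_2\,\bigl\|F_y\,\mathbf 1\{|f(\cdot,y)|>\mu M\}\bigr\|_2 .
\]
The set $\mathcal T^c$ is contained in $(\cK\setminus\mathcal T)\cup\cK^c$. Apply the Cauchy--Schwarz inequality on each part, and use~\eqref{eq:badmass} and~\eqref{eq:Gtail}. This gives
\[
\E_{\Q_i}\Bigl[\mathbf 1_\cA\int\eta_y^2\,d\nu\Bigr]\le C\kappa p\,e^{3H/2}\bigl(ne^{-3H}+e^{-cp}\bigr)\le e^{-H}.
\]
Lemma~\ref{lem:surrogate}(c) gives $\E_{\Q_i}\int\tau_y^2\,d\nu\le e^{-H}$. Since $\mu\ge1/p$, the quantity $u_y=\mu M+\tau_y+\eta_y$ satisfies
\begin{equation}\label{eq:u}
\E_{\Q_i}\Bigl[\mathbf 1_\cA\int u_y^2\,d\nu\Bigr]\le C\mu^2M^2 .
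\end{equation}

\emph{Step 4: Bernstein's inequality.}
Split $f$ according to whether $|f|\le\mu M$. The bounded part contributes at most $\mu M$ to $|k_y|$. By~\eqref{eq:fourier}, the rest contributes at most $\tau_y$. So $\sup|k_y|\le\mu M+\tau_y$.

Write $k_y=k_y^{\rm in}+k_y^{\rm out}$ by splitting the last integral in~\eqref{eq:fourier} into $\mathcal T$ and $\mathcal T^c$. Both $|k_y^{\rm out}|$ and $\norm{\nabla k_y^{\rm out}}$ are at most $\eta_y$. It follows that $\sup|k_y^{\rm in}|\le u_y$.

Let $v\perp\cE$ be a unit vector. Then $\bJ v\perp\cE_0$, so $|\ip{\bJ\omega}{v}|\le4\Theta$ for all $\omega\in\mathcal T$. Apply (F3) to $k_y^{\rm in}$ along lines with direction $v$, and add the bound on $\nabla k_y^{\rm out}$. We obtain
\[
\sup\nolimits_\bb\norm{\bP_\cE^\perp\nabla k_y(\bb)}\le4\Theta u_y+\eta_y\le5\Theta u_y .
\]
For $\norm\beta\le1/2$, the product rule then gives
\[
\norm{\bP_\cE^\perp\nabla h_y(y\beta)}\le e^{y^2/8}(5\Theta+|y|)\,u_y .
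\]

\emph{Step 5: the score.}
The score of one record with respect to $\beta$ is $\bs=y\Sig^{-1}(\bx-y\beta)$, and
\[
P_\vartheta(\bs f)=\int y\,\nabla h_y(y\beta)\,\nu(dy).
\]
For each of the three label laws, $\int y^2e^{y^2/4}(5\Theta+|y|)^2\,d\nu\le C\Theta^2$. The Cauchy--Schwarz inequality and~\eqref{eq:u} give
\[
\E_{\Q_i}\bigl[\mathbf 1_\cA\norm{\bP_\cE^\perp P_\vartheta(\bs f)}\bigr]\le C\mu M\Theta .
\]
Also $P_\vartheta(\bs\bs^\top)=\Sig^{-1}\preceq\kappa\bI$. By Lemma~\ref{lem:score}(ii) and Lemma~\ref{lem:surrogate}(a),
\[
\E_{\Q_i}\norm{P_\vartheta(\bs\,(g_i-1-f))}\le C\mu\sqrt{\kappa/p}.
\]
Add these two bounds and apply Lemma~\ref{lem:score}(i) with $\mathbf A=\mathbf 1_\cA\bP_\cE^\perp$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\label{app:main}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:sampled}}

\begin{proof}
Condition~\eqref{eq:assume} is the hypothesis of Theorem~\ref{thm:main}. In Theorem~\ref{thm:sampled} it holds because $\kappa\ge p^2M^2$. Take $\cA$ and $\cE$ from Lemma~\ref{lem:flat}.

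Let $\wh{\mathbf u}=\wh\theta/\norm{\wh\theta}$, or a fixed unit vector if $\wh\theta=0$. Since $\Sig\succeq\kappa^{-1}\bI$, we have $\snr(\wh\theta)^2\le\kappa\ip{\wh{\mathbf u}}{\beta}^2$. Let $\mathbf Q$ be the projector onto the orthogonal complement of $\cE+\operatorname{span}(\wh{\mathbf u})$.

Both $\mathbf Q$ and $\cA$ are determined by $(\bY,\bO)$. Fix $(\bY,\bO)$ and integrate by parts in $\beta$ against the prior density times the likelihood. This gives
\[
\E\bigl[\mathbf 1_\cA\,\beta^\top\mathbf Q\beta\bigr]
=\sigma^2\,\E\bigl[\mathbf 1_\cA\bigl(\tr\mathbf Q+\beta^\top\mathbf Q\bS_\beta\bigr)\bigr].
\]
We have $\ip{\wh{\mathbf u}}{\beta}^2\le\norm\beta^2-\beta^\top\mathbf Q\beta$ and $\tr\mathbf Q\ge p-r-1$. Also $\E\bigl|\norm\beta^2-\sigma^2p\bigr|\le\sigma^2\sqrt{2p}$. Therefore
\begin{equation}\label{eq:final}
\E\bigl[\mathbf 1_\cA\ip{\wh{\mathbf u}}{\beta}^2\bigr]
\le\sigma^2\Bigl(\sqrt{2p}+r+1+\E\bigl[\mathbf 1_\cA\norm\beta\,\norm{\bP_\cE^\perp\bS_\beta}\bigr]\Bigr).
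\end{equation}

We bound the last expectation in two parts. By~\eqref{eq:prior}, $\sigma^2p\le2L^7/\kappa=o(1)$. The Gaussian tail bound then gives $\E[\norm\beta\mathbf 1\{\norm\beta>1/2\}]\le e^{-p}$. By Lemma~\ref{lem:score}(ii), the event $\norm\beta>1/2$ contributes at most $Cn\mu\sqrt\kappa\,e^{-p}\le1$.

By Lemma~\ref{lem:flat} and~\eqref{eq:assume}, the event $\norm\beta\le1/2$ contributes at most
\[
C\sigma\sqrt p\;n\mu\bigl(M\Theta+\sqrt{\kappa/p}\bigr)
\le CL^4\Bigl(n\mu M\sqrt{p/\kappa}+\frac{n\mu}{\sqrt p}\Bigr)\le\frac{Cp}{L^{10}} .
\]
The bracket in~\eqref{eq:final} is thus at most $Cp/L^8$. Since $\kappa\sigma^2\le2L^7/p$, we conclude that
\[
\E\min\{1,\snr(\wh\theta)^2\}\le\mathbb P(\cA^c)+\kappa\,\E\bigl[\mathbf 1_\cA\ip{\wh{\mathbf u}}{\beta}^2\bigr]\le C/L .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tasks}}

\begin{proof}
By~\eqref{eq:main}, $\snr(\wh\theta)\to0$ in probability.

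(i) The risk of $\theta$ is $(1-\theta^\top\beta)^2+\norm\theta_{\Sig}^2$. Its minimum over scalar multiples of $\theta$ is $1/(1+\snr(\theta)^2)$.

(ii) The classification error of $\theta\ne0$ is $\Phi(-\theta^\top\beta/\norm\theta_{\Sig})$.

(iii) Apply~\eqref{eq:main} to $\wh\theta=\Sig^{-1}\wh\beta$, which is a function of $(\bY,\bO)$. Minimizing over scalar multiples of $\wh\beta$ gives $\norm{\wh\beta-\beta}_{\Sig^{-1}}^2\ge\norm\beta_{\Sig^{-1}}^2-\snr(\wh\theta)^2$.

For the last claim, let $\theta_*=\Sig^{-1}\beta$ and $R'=\norm\beta_{\Sig^{-1}}=R+o(1)$. Then $y_i\bx_i^\top\theta_*\sim\mathcal N(R'^2,R'^2)$. As $R=\log_2p$ and $n\le p^{5/2}$, with probability $1-o(1)$ all these numbers exceed $1$ and all $\norm{\bx_i}\le2\sqrt p$. Since $\norm{\theta_*}\le\sqrt\kappa R'$, the margin is at least $p^{-3}$.

The output violates a fresh constraint with probability at least $1/2-o(1)$, by the formula in (ii). Halfspaces have VC dimension $O(p)$ and $n/p\to\infty$. Uniform convergence~\citep[Section~8.3]{vershynin2018} transfers this bound to the sample.
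\end{proof}

\subsection{Proof of Corollary~\ref{cor:small}}

\begin{proof}
Let $k$ be the largest integer with $k^2e^{10\sqrt{\ln k}}\le\kappa$. Give each client an independent copy of the $k$-dimensional hard instance with $R=1$, conditioned on $\norm\beta\le1$. This event has probability $1-o(1)$. The pooled covariance is block diagonal with condition number at most $2\kappa$, and the pooled risk is the average of the clients' risks.

Fix one client. The server could simulate all the others by itself. The protocol therefore induces a sum protocol with budget $\mu$ on this client's $nk/p$ records. If $n\mu k/p\le k^{3/2}/\log_2^{14}\kappa$, Corollary~\ref{cor:tasks}(i) shows that this client's expected risk is at least $1-o(1)$. Averaging over clients proves the claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
We have $(3\kappa)^{-1}\bI\preceq\bC\preceq3\bI$. The vector $\bC^{-1/2}z$ is an orthogonal image of the isotropic sub-Gaussian vector $(\xi,y)$. Let $\Delta=C(p+\ln n)$ and $\bG_1=3\bI$.

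In round $t$, each record computes $\mathbf v=\bG_t^{-1/2}z$, clipped to squared norm $\Delta$. It contributes the upper triangle of $\frac{\mu}{\Delta\sqrt T}\mathbf v\mathbf v^\top$. The total budget is $\mu$. The server fills in the lower triangle, rescales by $\Delta\sqrt T/(n\mu)$, and multiplies by $\bG_t^{1/2}$ on both sides to obtain $\wh\bC_t$. It sets $\bG_{t+1}=\wh\bC_t+\bG_t/4$, and stops if this matrix is not positive definite.

By standard bounds~\citep[Chapters~3 and~4]{vershynin2018}, the following hold together with probability at least $0.9$.
\begin{itemize}
\item All records satisfy $\norm{\bC^{-1/2}z_i}^2\le\Delta$.
\item The empirical second moment matrix lies between $(1-\alpha/16)\bC$ and $(1+\alpha/16)\bC$.
\item All $T$ rescaled noise matrices have spectral norm at most $C\Delta\sqrt{T(p+\ln T)}/(n\mu)\le\alpha/16$.
\end{itemize}

On this event, $\bC\preceq\bG_t$ implies that no record is clipped in round $t$, and that $-\frac\alpha8\bG_t\preceq\wh\bC_t-\bC\preceq\frac\alpha8\bG_t$. Hence $\bC\preceq\bG_{t+1}\preceq\bC+\bG_t/2$. By induction,
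\[
\bG_T\preceq2\bC+3\cdot2^{1-T}\bI\preceq3\bC .
\]
The output $\wh\bC=\wh\bC_T$ therefore has the claimed accuracy.
\end{proof}

\end{document}
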